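# A Level-Set Proof of the Mean-Field Optimality of Network Infusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network Infusion (NI), due to Feizi, Médard, Quon, Kellis and Duffy, locates the source of an infection by scoring each candidate node against an observed snapshot. Its main guarantee has two parts: the true source has the largest expected log-likelihood score on any tree, and the smallest expected prediction error on a regular tree. The original proofs are separate. One combines the log-sum inequality with a convexity lemma, and the other builds a symmetric partition of the tree for each pair of nodes. We derive both parts, at full strength, from one observation: adding a node to a predicted infected set changes the expected error by the false-positive weight minus the infection probability of that node. Each part then takes a few lines. The only outside result used is Tonelli's theorem, that nonnegative sums and integrals may be interchanged.

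## 1 Introduction

A virus or a rumor that starts at one node of a network soon reaches many others, and an observer often learns only which nodes have been reached. Recovering the starting node from such a snapshot is the source inference problem.

Feizi et al. [1] approach this problem through a diffusion kernel, which gives an infection probability for every node under every candidate source. Their maximum likelihood algorithm (NI-ML) compares these probabilities with the snapshot by a logarithmic score. Their minimum error algorithm (NI-ME) uses a weighted Hamming error. Their main result is that, under susceptible-infected (SI) dynamics, the true source has the best expected score (i) for NI-ML on every tree, and (ii) for NI-ME on every regular tree. These are Theorems 1 and 2 of [1], whose arXiv numbering we keep.

Our key idea is to threshold the kernel, so that each candidate predicts a *set* of infected nodes. Both scores turn out to be integrals, over the threshold, of the Hamming error of this set. The best set is easy to find, since it consists of the nodes most likely to be infected. The true source therefore does at least as well as any other candidate at every threshold. Complete proofs are in Appendix A.

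## 2 Problem Setup, Proof Difficulties, and Prior Work

In this section, we fix notation, describe the steps of the original proofs, and credit the ideas that we use.

### 2.1 Source Inference Problem Setup

Let $G=(V,E)$ be an undirected tree with countably many nodes and graph distance $d(i,j)$. The edges carry independent, nonnegative, continuous random delays. In the SI model with source $s$, a node is infected once the total delay along its path from $s$ has elapsed. Let $V^t$ be the set of nodes infected by time $t>0$.

Two nodes of a tree are joined by a single path. The path-based kernel of [1] is therefore

$$p_{i,j}(t)=\Pr[\text{the total delay along the path from } i \text{ to } j \text{ is at most } t],$$

however many paths it is allowed to use. We fix the true source $s$ and the true observation time $t$, and write

$$p_j\triangleq p_{s,j}(t)=\Pr[j\in V^t]. \tag{1}$$

The theorems of [1] are stated in the *homogeneous setup*, where all delays are exponential with rate one. There $p_{i,j}(t)=F(d(i,j),t)$, where

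$$F(d,t)=e^{-t}\sum_{l\ge d}\frac{t^l}{l!},\qquad e^{-t}\,\frac{t^d}{d!}\le F(d,t)\le\frac{t^d}{d!}. \tag{2}$$

In particular, $F(0,t)=1$, $F(1,t)=1-e^{-t}$, and $F(d,t)$ decreases strictly to zero as $d$ grows.

For a candidate node $i$, a time parameter $t'>0$ and a weight $0<\alpha<1$, the NI-ML and NI-ME scores are

$$\mathcal L(i,t')=\sum_{j\in V^t}\log p_{i,j}(t')+\sum_{j\notin V^t}\log\big(1-p_{i,j}(t')\big),$$

$$\mathcal H_\alpha(i,t')=(1-\alpha)\sum_{j\in V^t}\big(1-p_{i,j}(t')\big)+\alpha\sum_{j\notin V^t}p_{i,j}(t').$$

As in [1], expectations are over $V^t$, with $i$ and $t'$ fixed. The terms of each score have a common sign, so both expectations exist, though they may be infinite. We use $\log 0=-\infty$ and $0\cdot\infty=0$.

### 2.2 Difficulties in the Original Proofs

For NI-ML, reference [1] subtracts two expected scores, aggregates the nodes by two applications of the log-sum inequality, and finishes with a convexity lemma. The aggregation involves $\sum_j(1-p_j)$. This sum diverges on an infinite tree, since $1-p_j\ge e^{-t}$ for $j\ne s$, so a further truncation step is needed.

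For NI-ME, reference [1] defines distance-symmetric graphs and proves that regular trees have this property. For each pair of nodes, it splits the tree into three parts, with cases according to the parity of their distance, and constructs a bijection between two of the parts. It then pairs terms along the bijection and examines their signs.

None of these steps is used below.

### 2.3 Prior Work

Shah and Zaman [2] studied maximum likelihood source inference on trees. Lokhov et al. [3] scored candidate sources by a product of node marginals. Dawkins, Li and Xu [4] used expected discrepancies, including the Hamming distance, to build confidence sets for the source. We know of no later paper that reproves the theorems of [1].

The shortest route to Theorem 1 that we know from the general literature treats $\mathcal L$ as a composite likelihood [5], [6, Section 2.1]. One proves Gibbs' inequality

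$$p\log q+(1-p)\log(1-q)\le p\log p+(1-p)\log(1-p) \tag{3}$$

from the concavity of the logarithm, and applies it at each node. This route does not give Theorem 2. The score $\mathcal H_\alpha$ is affine in the predicted probabilities, so its expectation is in general not minimized by the true ones.

Our ingredients are classical as well. Writing the logarithmic score as a mixture of threshold losses goes back to Shuford, Albert and Massengill [7] and to Schervish [8]. Slicing a function into level sets and optimizing each slice is the layer-cake and bathtub method of rearrangement theory [9]. Our contribution is to notice that the threshold loss is exactly the NI-ME error, so that one comparison of sets proves both theorems. We derive the identities we need directly.

## 3 Main Results

In this section, we introduce the error of a predicted set and then state the two optimality theorems.

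### 3.1 Level Sets of the Diffusion Kernel

**Definition 1.** For $0<u<1$, the *level set* of the candidate $(i,t')$ is

$$A_u(i,t')\triangleq\{j\in V:\ p_{i,j}(t')>u\}.$$

For $0<\alpha<1$, the *risk* of a set $A\subseteq V$ is

$$R_\alpha(A)\triangleq\sum_{j\notin A}(1-\alpha)\,p_j+\sum_{j\in A}\alpha\,(1-p_j).$$

The risk is the expected weighted Hamming error of predicting that exactly the nodes of $A$ are infected. The cost of node $j$ inside $A$, minus its cost outside $A$, is

$$\alpha(1-p_j)-(1-\alpha)p_j=\alpha-p_j. \tag{4}$$

Both theorems follow from (4).

### 3.2 Mean-Field Optimality

**Theorem 1.** *Let $G$ be an undirected tree with countably many nodes, and let an SI infection from $s$ be observed at time $t$. Then, for arbitrary delay distributions,*

$$\mathbb E[\mathcal L(s,t)]\ge\mathbb E[\mathcal L(i,t')]\qquad\forall i\in V,\ \forall t'>0.$$

No bound on the degrees and no integrability condition is assumed. The same proof identifies the case of equality.

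**Corollary 1.** *In the homogeneous setup, suppose that $\mathbb E[\mathcal L(s,t)]>-\infty$, as holds whenever the degrees are bounded. Then equality holds in Theorem 1 if and only if $(i,t')=(s,t)$.*

**Remark 1.** Corollary 1 of [1] is the case $i=s$, stated without the finiteness condition. The condition is necessary. If it fails, as it does when $s$ is the center of an infinite star, then Theorem 1 forces every expected score to equal $-\infty$.

**Remark 2.** Since $p_{i,i}(t')=1$, a candidate that is uninfected with positive probability has expected score $-\infty$. Our proof does not rely on this. For example, suppose that the kernel entries in $\mathcal L$ are capped at some $c\in(0,1)$. The level sets are then unchanged for $u<c$ and empty for all candidates for $u\ge c$, so the same proof gives Theorem 1 for the capped score.

For NI-ME, we obtain the strict inequality of [1] with an explicit margin.

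**Theorem 2.** *Let $G$ be an infinite regular tree of finite degree, and let a homogeneous SI infection from $s$ be observed at time $t$. Then, for all $0<\alpha<1$, $t'>0$ and $i\ne s$, the expected errors are finite and*

$$\mathbb E[\mathcal H_\alpha(i,t')]-\mathbb E[\mathcal H_\alpha(s,t')]\ \ge\ e^{-t'}\big(1-p_{s,i}(t)\big)\ >\ 0.$$

## 4 Discussion

Level sets explain why the two theorems have different hypotheses. In NI-ML, the error weight equals the threshold. The level set of $(s,t)$ is then optimal among *all* sets, so neither the shape of the tree nor the competitor's time parameter matters. In NI-ME, the weight is fixed, and the level set of $(s,t')$ is guaranteed to be optimal only among sets *of its own size*. Regularity and a common $t'$ serve to make the sizes equal. We have not treated the multi-source extension in [1].

For Theorem 1 taken alone, our proof is shorter than that of [1] and about as long as the composite likelihood argument of Section 2.3. There is little room for further shortening, because the theorem itself implies (3). To see this, attach $n$ leaves and one infinite ray to $s$, and take $i=s$ in the homogeneous setup. By (2), the ray contributes a finite amount to each side. Dividing by $n$ and letting $n\to\infty$ gives (3) with $p=1-e^{-t}$ and $q=1-e^{-t'}$. The gain over the composite likelihood argument is that the linear identity (4) replaces concavity, and that the same identity also replaces the whole partition construction behind Theorem 2.

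## Appendix A: Proofs

Fix a candidate $(i,t')$ and write $q_j=p_{i,j}(t')$, so that $j\in A_u(i,t')$ exactly when $u<q_j$. Every interchange of sums, integrals and expectations below involves nonnegative terms only.

### A.1 Proof of Theorem 1

We have $-\log q=\int_q^1 du/u$ and $-\log(1-q)=\int_0^q du/(1-u)$ for $0\le q\le 1$. Hence, by (1),

$$-\mathbb E[\mathcal L(i,t')]=\sum_{j\in V}\left(\int_{q_j}^1\frac{p_j}{u}\,du+\int_0^{q_j}\frac{1-p_j}{1-u}\,du\right)=\int_0^1\frac{R_u\big(A_u(i,t')\big)}{u(1-u)}\,du. \tag{5}$$

By (4) with $\alpha=u$, the set $A_u(s,t)=\{j:p_j>u\}$ gives every node the smaller of its two costs. It therefore minimizes $R_u$ over all subsets of $V$. Thus $(s,t)$ minimizes the last integrand in (5) for every $u$. ∎

### A.2 Proof of Corollary 1

Let $(i,t')\ne(s,t)$. Then $q_j\ne p_j$ for some $j$: take $j=i$ if $i\ne s$, and a neighbor of $s$ otherwise. For $u$ strictly between $p_j$ and $q_j$, the set $A_u(i,t')$ gives $j$ the larger of its two costs, so

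$$R_u\big(A_u(i,t')\big)\ge R_u\big(A_u(s,t)\big)+|u-p_j|.$$

The integral (5) is finite for $(s,t)$, so it is strictly larger for $(i,t')$.

If all degrees are at most $\Delta$, then (2) and the bound $-p\log p-(1-p)\log(1-p)\le2\sqrt p$ give

$$-\mathbb E[\mathcal L(s,t)]\le2\sum_{d\ge0}\Delta^d\sqrt{t^d/d!}<\infty.\qquad ∎$$

### A.3 Proof of Theorem 2

By (1),

$$\mathbb E[\mathcal H_\alpha(i,t')]=\sum_{j\in V}\Big((1-\alpha)p_j(1-q_j)+\alpha(1-p_j)q_j\Big)=\int_0^1R_\alpha\big(A_u(i,t')\big)\,du. \tag{6}$$

If the degree is $\Delta$, then (2) gives $\sum_jp_j\le e^{\Delta t}$ and $\sum_jq_j\le e^{\Delta t'}$. So (6) is finite, as is the risk of every finite set.

For $0<u<1$, the sets $A=A_u(s,t')$ and $B=A_u(i,t')$ are balls of the same finite radius, centered at $s$ and $i$. The tree is regular, so $|A|=|B|$, and (4) gives

$$R_\alpha(B)-R_\alpha(A)=\sum_{j\in A}p_j-\sum_{j\in B}p_j\ \ge\ 0.$$

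The inequality holds because $p_j$ decreases with $d(s,j)$, so that $A$ consists of the $|A|$ nodes with the largest $p_j$.

For $u>1-e^{-t'}$, we have $A=\{s\}$ and $B=\{i\}$, and the difference equals $1-p_{s,i}(t)>0$. These thresholds fill an interval of length $e^{-t'}$. Integrating over $u$ and using (6) proves the theorem. ∎
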